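# Ancestor detection in structural vector autoregressive models of unknown order

Claude

*Autonomous unpublished manuscript*

## Abstract

Ancestor regression controls false causal discoveries in a linear structural vector autoregressive model of known order. We ask whether any method can do so uniformly over all finite orders. Suppose that the standardized innovation distributions are known and have densities and finite fourth moments. If one of them is the law of a linear combination of independent copies of the others and a Gaussian, then no test for an ancestor at a given lag has power above its level, at any sample size. Two equal distributions suffice for this. In every other case, all ancestors can be detected, and explicit z-tests retain the $\sqrt T$ rate.

For unknown distributions with bounded fourth moments, consistent detection remains possible on an open dense set of distributions. For the summary graph of two series with a common, known, non-Gaussian innovation density, we find an exact threshold in the effect size.

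## 1 Introduction

Causal discovery from time series usually starts with a choice of how many lags to use. Schultheiss, Ulmer and Bühlmann (2024) extend ancestor regression (Schultheiss and Bühlmann, 2023) to structural vector autoregressive (SVAR) models. They obtain asymptotic type I error control without assuming faithfulness or non-Gaussianity. Their adjustment sets do, however, require the order $p$, and an omitted lag can act as a hidden confounder. As $p$ is rarely known, one would like a guarantee that holds for all orders at once.

### 1.1 Our contribution

We determine when such a guarantee is compatible with non-trivial power. For ancestors at a given lag and known innovation densities, the answer does not depend on the graph or the coefficients. It depends only on whether the innovation distributions can imitate each other (Corollary 1). In particular, the usual identifiability condition of non-Gaussianity (Shimizu et al., 2006; Hyvärinen et al., 2010) does not suffice.

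The positive results we know of restrict the omitted lags. Lütkepohl and Poskitt (1996) test for causation under a decay condition. Montiel Olea et al. (2024) allow a misspecification of size $T^{-\zeta}$ with $\zeta>1/4$. We assume stability only, so large coefficients may occur at lags beyond the sample size. Under our condition on the innovations, the data themselves can certify that the omitted lags contribute little.

On the negative side, Faust (1999) shows that the spectrum at a point admits no useful uniform inference. We treat effects at a fixed lag. The closest work is that of Bickel and Bühlmann (1996, 1997), who show that univariate linear processes have a very large closure. Our lower bound uses their device of widely separated blocks of coefficients. What we add is that the innovation distributions can be held fixed while the graph at short lags is prescribed freely, together with the exact condition under which this is possible.

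### 1.2 Structural vector autoregressive model

We observe $\mathbf x_1,\dots,\mathbf x_T\in\mathbb R^d$, $d\ge2$, from the stationary solution of
$$
\mathbf x_t=\sum_{\tau=0}^p B_\tau\mathbf x_{t-\tau}+\operatorname{diag}(\sigma)\,\mathbf e_t,\qquad \sigma_1,\dots,\sigma_d>0. \tag{1}
$$
Put $W(z)=\operatorname{diag}(\sigma)^{-1}(I-\sum_\tau B_\tau z^\tau)$ and $\Psi=W^{-1}$. With the lag operator $L$, we have $W(L)\mathbf x_t=\mathbf e_t$ and $\mathbf x_t=\Psi(L)\mathbf e_t$. For a fixed $K>1$, let $\mathcal F_K$ be the set of laws with mean $0$, variance $1$ and fourth moment at most $K$. We assume:

**(A1)** The $e_{t,k}$ are independent, and $e_{t,k}$ has law $F_k\in\mathcal F_K$.

**(A2)** The graph of $B_0$ is acyclic.

**(A3)** $\det W(z)\ne0$ for $|z|\le1$.

A polynomial $W$ of this form is called *admissible*. Throughout, $\mathcal F\subseteq\mathcal F_K$ is weakly closed and contains the reflection $F^-$ of each of its elements $F$. We write $\mathcal M(\mathcal F)$ for the set of all models (1), **of any finite order**, whose innovation laws lie in $\mathcal F$. By *known laws* we mean $\mathcal F=\{F_1,F_1^-,\dots,F_d,F_d^-\}$. By *unknown laws* we mean $\mathcal F=\mathcal F_K$.

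The triple $(\tau,j,k)$ is an edge if $B_{\tau,jk}\neq0$. We write $k\in\mathrm{AN}^\tau(j)$ if a directed path leads from $x_{t-\tau,k}$ to $x_{t,j}$. The null hypotheses are
$$
H_{k^\tau\to j}=\{Q\in\mathcal M(\mathcal F):k\notin \mathrm{AN}^\tau(j)\},\qquad H_{k\to j}=\bigcap_{\tau\ge0}H_{k^\tau\to j}.
$$
The second one, for $k\ne j$, concerns the summary graph.

A hypothesis $H$ is *refutable* at a model $P$ if there are tests $\phi_T$ with $\sup_{Q\in H}\mathbb E_Q\phi_T\to0$ and $\mathbb E_P\phi_T\to1$. It is *irrefutable* at $P$ if
$$
\mathbb E_P\phi\le\sup_{Q\in H}\mathbb E_Q\phi\quad\text{for every $T$ and every test }\phi(\mathbf x_1,\dots,\mathbf x_T).
$$

### 1.3 Identifying $\mathrm{AN}^\tau$ via the residual distributions

**Definition 1.** A set $\mathcal G\subseteq\mathcal F_K$ *generates* $F$ if $F$ is the law of a finite or countable sum
$$
a_0Z+\sum_{i\ge1}a_i\eta_i,\qquad a_i\in\mathbb R,\quad\sum_{i\ge0}a_i^2=1, \tag{2}
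$$
where $Z\sim\mathcal N(0,1)$, the $\eta_i$ have laws in $\mathcal G$, and all are independent.

- The tuple $(F_1,\dots,F_d)$ is *irredundant* if no $F_k$ is generated by $\{F_l:l\ne k\}$.
- A law $F\in\mathcal F$ is *extreme* in $\mathcal F$ if every representation (2) with $\mathcal G=\mathcal F$ has $|a_i|=1$ for some $i\ge1$.
- The tuple is *separated* in $\mathcal F$ if each $F_k$ is extreme and no two agree up to reflection.

Indecomposable laws, i.e., those that are not a convolution of two non-degenerate laws, are extreme in every $\mathcal F$ containing them. For known laws we have the following.

**Lemma 1.** An irredundant tuple is separated in $\{F_1,F_1^-,\dots,F_d,F_d^-\}$.

For a power series, let $\|\cdot\|_2$ denote the $\ell^2$ norm of its coefficients.

**Theorem 1.** Let $(F_1,\dots,F_d)$ be separated in $\mathcal F$, let $W$ be admissible, and let $Q_n\in\mathcal M(\mathcal F)$. Suppose that, for each $k$, the law of the $k$th coordinate of $W(L)\mathbf x_t$ under $Q_n$ converges weakly to $F_k$. Then the parameters of $Q_n$ satisfy
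$$
\|\Psi^{(n)}-W^{-1}\|_2\to0,\qquad W^{(n)}_\tau\to W_\tau\ \ \forall\tau,\qquad F_k^{(n)}\to F_k\ \ \forall k.
$$

Hence $d$ univariate residual distributions pin down the whole model, however fast the order of $Q_n$ grows. It is a classical principle of blind deconvolution that a marginal distribution determines a filter up to a delay (Benveniste et al., 1980; Donoho, 1981). Here the delays matter, since they change the lags of the ancestors. We exclude them by showing that a determinant without zeros in the unit disc cannot approach $z^M$ with $M\ge1$, even when $M\to\infty$.

#### Adversarial setups

Consider the model
$$
x_{t,1}=e_{t,1},\qquad x_{t,2}=b\,x_{t-1,1}+e_{t,2},\qquad F_1=F_2=F. \tag{3}
$$
Take a single i.i.d. sequence $e_t\sim F$ and $N\ge T$. The pair $(e_{t-N},\,e_t+be_{t-N-1})$ has the same law as (3) for $t=1,\dots,T$. If $|b|<1$, its second component is an invertible moving average, and its first component is a function of the past of the second. The causal direction is reversed, and one innovation sequence is left unused. In general, one unused sequence makes all short lags arbitrary.

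**Theorem 2.** Let $P$ have innovation laws $F_1,\dots,F_d$, let $F'_1,\dots,F'_d\in\mathcal F_K$ have densities, and fix $T$.

(a) Suppose that, for some $l$, the set $\{F'_m:m\ne l\}$ generates each of $F_1,\dots,F_d$. Let $B'_0,\dots,B'_q$ be arbitrary matrices with $B'_0$ acyclic. Then the law of $(\mathbf x_1,\dots,\mathbf x_T)$ under $P$ is a total variation limit of its laws under models with innovation laws $F'_1,\dots,F'_d$ and $B_\tau=B'_\tau$ for all $\tau\le q$.

(b) Suppose that $d\ge3$ and that, for some $k\ne l$, the set $\{F'_m:m\neq k,l\}$ generates each of $F_1,\dots,F_d$. Then it is such a limit for models with innovation laws $F_1',\dots,F_d'$ in which series $k$ has no edge to another series at any lag.

If the tuple of $P$ has densities and is not irredundant, part (a) applies with $F_m'=F_m$ and $B'_0=\dots=B'_q=0$. Every $H_{k^\tau\to j}$ is then irrefutable at $P$, however strong the effects are.

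The approximating models have a high order and small $\sigma_k$. Small variances are not always needed. With $\mathcal N(0,3/4)$ noise, the model
$$
x_{t,1}=\tfrac12x_{t-T,2}+\epsilon_{t,1},\qquad x_{t,2}=\tfrac12x_{t-T-1,2}+\epsilon_{t,2}
$$
has unit variances. Its only other non-zero covariance within the sample is $\operatorname{cov}(x_{t-1,1},x_{t,2})=1/4$. The data thus have exactly the law of a model of order one whose only edge points the opposite way.

## 2 Estimation from data and asymptotics

Let $(F_1,\dots,F_d)$ be known and irredundant. Choose a working order $q$ and a compact set $\mathcal W$ of admissible polynomials of degree at most $q$. The error control below does not require these choices to be correct.

For each $k$, choose a finite linear combination $f_k$ of functions $\cos(sx)$ and $\sin(sx)$ such that, for $e\sim F_k$,
$$
\mathbb E f_k(e)=\mathbb Ef_k'(e)=\mathbb Ef_k''(e)=0,\qquad \mathbb E[ef_k'(e)]=1. \tag{4}
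$$
Such a function exists because $F_k$ is not Gaussian, see Appendix A.6. These conditions remove the effect of omitted lags up to second order. Mackey et al. (2018) use non-Gaussianity in a similar way in partially linear regression.

For a candidate $V$, let $\mathbf y_t=V(L)\mathbf x_t$, and let $\operatorname{avg}$ denote the average over $t=2q+1,\dots,T$. Define the matrix polynomial $S(V)=\sum_{\tau\le q}S_\tau z^\tau$ by
$$
S_{0,jj}=\operatorname{avg}f_j(y_{t,j}),\qquad S_{\tau,jk}=\operatorname{avg}\,y_{t,j}f_k'(y_{t-\tau,k})\quad\text{for }(\tau,k)\ne(0,j).
$$
Let $\hat\Gamma_h=T^{-1}\sum_{t=1}^{T-h}\mathbf x_{t+h}\mathbf x_t^\top$, and let $\Gamma_h(V)$ be the autocovariance implied by $V$. Let $\hat F_k(V)$ be the empirical law of the $y_{t,k}$, and let $d_{\rm BL}$ be the bounded Lipschitz metric. Put
$$
D_1(V)=\sum_{h\ge0}2^{-h}\min\{1,\|\hat\Gamma_h-\Gamma_h(V)\|\},\qquad D_2(V)=\sum_kd_{\rm BL}(\hat F_k(V),F_k).
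$$
Finally, set $\omega_{0,jj}=\int f_j^2\,dF_j$, and $\omega_{s,jl}=\int (f_l')^2\,dF_l$ for $(s,l)\neq(0,j)$. We write $[\cdot]_{\le q}$ for truncation at degree $q$.

**Algorithm 1** (Edge tests with a residual check)

1. Search for $\hat W\in\mathcal W$ with
$$
D_1(\hat W)+D_2(\hat W)\le\frac1{\log T},\qquad \|S(\hat W)\|+\big|\operatorname{avg}\|\hat W(L)\mathbf x_t\|^2-d\big|\le T^{-2/5}. \tag{5}
$$
Any measurable choice is allowed. If there is no solution, report nothing.
2. Compute $\tilde W=\hat W-[S(\hat W)\hat W]_{\le q}$ and $\hat\nu^2_{\tau,jk}=\sum_{s\le\tau}\sum_l\omega_{s,jl}\hat W_{\tau-s,lk}^2$.
3. For $\tau\le q$ and $(\tau,k)\ne(0,j)$, compute the p-value $2\{1-\Phi(\sqrt T|\tilde W_{\tau,jk}|/\hat\nu_{\tau,jk})\}$, with $\Phi$ the standard normal distribution function.
4. Report the edges that are significant at level $\alpha$ after Bonferroni correction, and the ancestral relations that they imply.

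**Theorem 3.** Let $F_1,\dots,F_d\in\mathcal F_K$ be known and irredundant.

(a) Algorithm 1 satisfies
$$
\limsup_{T\to\infty}\ \sup_{Q\in\mathcal M(\mathcal F)}Q(\text{a false edge or ancestor is reported})\le\alpha.
$$

(b) Consider any sequence of models with $W\in\mathcal W$ and innovation laws $F_1,\dots,F_d$. Then (5) has a solution with probability tending to one, and
$$
\sqrt T\,(\tilde W_{\tau,jk}-W_{\tau,jk})/\hat\nu_{\tau,jk}\overset{\mathbb D}\to\mathcal N(0,1).
$$
Every edge with $\sqrt T|B_{\tau,jk}|\to\infty$ is reported with probability tending to one.

The supremum in (a) places no bound on the order, the coefficients, the scales $\sigma_k$, or the distance to a unit root.

### 2.1 Example

Schultheiss et al. (2024) simulate six series with two uniform, two $t_7$, one Laplace and one Gaussian innovation. Three of these laws generate all six. By Theorem 2, every lag-specific hypothesis and every summary hypothesis is irrefutable in this design when the order is unrestricted.

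In contrast, the tuple (uniform, $t_7$, Laplace) is irredundant, so Theorem 3 applies to it. The excess kurtoses are $-6/5$, $2$ and $3$. That of (2) is $\sum_{i\geq1} a_i^4\kappa_i$, where $\kappa_i$ belongs to $\eta_i$. Thus neither the first nor the third law is generated by the others. The same holds for $t_7$, because every law generated by the other two has moments of all orders.

## 3 Inferring effects in networks

### 3.1 Instantaneous and lagged effects

If no rate is required, we can dispense with the working order and allow unknown laws.

**Theorem 4.** For every $\mathcal F$ and $\alpha>0$, there is an estimator of the edge set with the following properties.

(a) The supremum over $\mathcal M(\mathcal F)$ of the probability of a false edge is at most $\alpha$ for every $T$, and it tends to zero.

(b) For every model whose innovation laws are separated in $\mathcal F$, the estimate equals the true edge set with probability tending to one.

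(c) If $\mathcal F=\mathcal F_K$, then for every admissible $W$ the conclusion of (b) holds on a weakly open and dense set of tuples in $\mathcal F_K^d$.

To test $H_{k^\tau\to j}$, one looks for a corresponding path in the estimated graph. Together with Lemma 1 and Theorem 2(a), this gives the dichotomy.

**Corollary 1.** Let $P$ satisfy (A1)–(A3) with innovation densities, and let $k\in\mathrm{AN}^\tau(j)$.

(a) For known laws, $H_{k^\tau\to j}$ is refutable at $P$ if $(F_1,\dots,F_d)$ is irredundant. Otherwise it is irrefutable.

(b) For unknown laws, suppose that the laws of $P$ are indecomposable. Then $H_{k^\tau\to j}$ is refutable at $P$ if no two of them agree up to reflection. Otherwise it is irrefutable.

### 3.2 Summary time graph

A summary hypothesis is smaller than a lag-specific one, so it could remain refutable when all innovations share one density. Theorem 2(b) excludes this for $d\ge3$. For two series, the coefficients decide.

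**Theorem 5.** Let $d=2$ and $\mathcal F=\{F,F^-\}$, where $F\in\mathcal F_K$ has a density. Let $P\in\mathcal M(\mathcal F)\setminus H_{1\to2}$. Then $H_{1\to2}$ is refutable at $P$ if $F$ is not Gaussian and
$$
|\Psi_{21}(z)|-|\Psi_{22}(z)|\quad\text{takes both positive and negative values on }|z|\le1. \tag{6}
$$
Otherwise it is irrefutable at $P$.

In model (3), $\Psi_{21}=bz$ and $\Psi_{22}=1$. For non-Gaussian $F$, the effect is therefore detectable exactly when $|b|>1$, i.e., when it explains more than half of the variance of the target. If the effect in (3) is made instantaneous, then $\Psi_{21}=b$, and no value of $b$ suffices.

## 4 Discussion

### 4.1 Outlook: Unknown decomposable distributions

For unknown laws, Theorems 2 and 4 do not cover all tuples. An example left open is one uniform and one Laplace innovation with a large $K$. The summary graph is also not settled in general when exactly $d-1$ laws are needed to generate all $d$. On the practical side, Theorem 4 is an existence statement, the search in Algorithm 1 is not convex, and we make no claim about its behavior at moderate sample sizes.

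### 4.2 Conclusion

For known order, the arrow of time allows lagged ancestors to be found even with Gaussian noise. For unrestricted order, this no longer holds, because the distant past of one innovation sequence can stand in for another sequence. With known innovation densities, this is the only obstacle to testing lag-specific ancestors. Where it occurs, no method can dispense with a restriction on the lags and keep both uniform error control and power. Where it does not occur, no such restriction is needed, and the rate of detection remains $\sqrt T$.

## References

Anderson, B. D. O. and Deistler, M. (2008). Properties of zero-free transfer function matrices. *SICE Journal of Control, Measurement, and System Integration*, 1.

Benveniste, A., Goursat, M., and Ruget, G. (1980). Robust identification of a nonminimum phase system: Blind adjustment of a linear equalizer in data communications. *IEEE Transactions on Automatic Control*, 25.

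Bickel, P. J. and Bühlmann, P. (1996). What is a linear process? *Proceedings of the National Academy of Sciences*, 93.

Bickel, P. J. and Bühlmann, P. (1997). Closure of linear processes. *Journal of Theoretical Probability*, 10.

Donoho, D. (1981). On minimum entropy deconvolution. In *Applied Time Series Analysis II*. Academic Press.

Faust, J. (1999). Conventional confidence intervals for points on spectrum have confidence level zero. *Econometrica*, 67.

Horowitz, C. (1978). Coefficients of nonvanishing functions in $H^\infty$. *Israel Journal of Mathematics*, 30.

Hyvärinen, A., Zhang, K., Shimizu, S., and Hoyer, P. O. (2010). Estimation of a structural vector autoregression model using non-Gaussianity. *Journal of Machine Learning Research*, 11.

Lütkepohl, H. and Poskitt, D. S. (1996). Testing for causation using infinite order vector autoregressive processes. *Econometric Theory*, 12.

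Mackey, L., Syrgkanis, V., and Zadik, I. (2018). Orthogonal machine learning: Power and limitations. In *International Conference on Machine Learning*.

Montiel Olea, J. L., Plagborg-Møller, M., Qian, E., and Wolf, C. K. (2024). Double robustness of local projections and some unpleasant VARithmetic. arXiv:2405.09509.

Prokhorov, Yu. V. (1952). A local theorem for densities. *Doklady Akademii Nauk SSSR*, 83.

Schultheiss, C. and Bühlmann, P. (2023). Ancestor regression in linear structural equation models. *Biometrika*, 110.

Schultheiss, C., Ulmer, M., and Bühlmann, P. (2024). Ancestor regression in structural vector autoregressive models. arXiv:2403.03778.

Shimizu, S., Hoyer, P. O., Hyvärinen, A., and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research*, 7.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.

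Zhang, T. (2026). A quantitative full degree theorem and a proof of the Krzyż conjecture. arXiv:2612.21364.

## A Proofs

### A.1 Additional notation

A function is *regular* if it is analytic on a neighborhood of the closed unit disc. It is *zero-free* if, in addition, it has no zero in the closed disc. Integrals and convergence in measure on the unit circle refer to normalized arc length. Weak convergence of models means weak convergence of all finite-dimensional distributions. A *linear process* is a sum $\sum_{s,k}c_{s,k}e_{t-s,k}$ with square-summable coefficients and innovations as in (A1). The constant $C$ may change from line to line. We pass to subsequences without changing the notation.

### A.2 Previous work

We use the theorem of Prokhorov (1952): standardized sums of i.i.d. variables with a density and finite variance converge to $\mathcal N(0,1)$ in total variation.

Lemma 2 below is related to Krzyż's problem. Horowitz (1978) showed that the non-constant Taylor coefficients of nonvanishing functions bounded by one stay uniformly below one; see Zhang (2026) for the sharp constant. We need unbounded functions and a varying factor. We therefore give a separate proof, based on the classical Marcinkiewicz integral argument (Stein, 1970, Chapter I). Lemma 5 builds on the observation that tall transfer functions generically have no zeros (Anderson and Deistler, 2008).

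### A.3 Proof of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Laws that agree up to reflection generate each other, so it remains to prove extremality. Take a representation (2) of $F_k$ and absorb reflections into the coefficients. Write it as $R+\sum_{i\in I}a_i\eta_i$, where $I$ collects the terms with law $F_k$. Suppose that $m=\max_{i\in I}|a_i|<1$. Substituting the representation into itself shows that $F_k$ is the law of
$$
\sum_{|\mathbf i|<n}a_{\mathbf i}R_{\mathbf i}+\sum_{|\mathbf i|=n}a_{\mathbf i}\eta_{\mathbf i}.
$$
Here $\mathbf i$ runs over words in $I$, $a_{\mathbf i}$ is the product of the corresponding coefficients, and the variables are independent copies of $R$ and of $\eta\sim F_k$.

The first sum has variance at most one, so it converges in $L^2$. The second has variance $(\sum_Ia_i^2)^n$ and coefficients bounded by $m^n$. It therefore converges in law to a possibly degenerate Gaussian. Thus the other laws generate $F_k$, a contradiction. ∎

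This argument also applies to a single law. It shows that a non-Gaussian $F$ is extreme in $\{F,F^-\}$.

**Lemma 2.** Let $0<r\le1$, let $g_n$ be zero-free, and let $M_n\ge1$ be integers. Let $w_n$ be regular and uniformly bounded on the disc, with $\sup_{|z|\le1}|w_n'|/M_n\to0$. Assume that $1/|w_n|$ is bounded in measure on the circle. Then $\int|g_n-z^{M_n}w_n|^r$ does not tend to zero.

*Proof.* Suppose that it does, and put $\epsilon_n=g_n-z^{M_n}w_n$.

*Step 1: a nonnegative harmonic function.* On the circle, let
$$
b_n=\log\max(|w_n|,\eta_n),\qquad \tilde b_n=\max(b_n,\log|g_n|),
$$
where $\eta_n\to0$. Let $\mathsf P$ denote the Poisson integral. Then $h_n=\mathsf P\tilde b_n-\log|g_n|$ is harmonic, nonnegative and continuous on the closed disc.

Fix $y\in\{1/100,1\}$ and put $\rho_n=e^{-y/M_n}$. We have
$$
0\le\tilde b_n-b_n\le\log(1+|\epsilon_n|/\eta_n)\le r^{-1}(|\epsilon_n|/\eta_n)^r.
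$$
For a fixed value $\eta$ in place of $\eta_n$, the functions $b_n$ are uniformly bounded and have Lipschitz constants $o(M_n)$. Hence $\mathsf Pb_n(\rho_n\zeta)-b_n(\zeta)\to0$ uniformly in $|\zeta|=1$. If $\eta_n\to0$ slowly enough, it follows that $\mathsf P\tilde b_n(\rho_n\zeta)-b_n(\zeta)\to0$ in $L^1$. Moreover, $b_n=\log|w_n|$ outside a set of vanishing measure.

By subharmonicity, $\int|\epsilon_n(\rho_n\zeta)|^r\to0$. Also, $w_n(\rho_n\zeta)-w_n(\zeta)\to0$ uniformly. Therefore $|g_n(\rho_n\zeta)|/|w_n(\zeta)|\to e^{-y}$ in measure. Altogether,
$$
h_n(e^{-y/M_n}\zeta)\to y\quad\text{in measure, for } y\in\{1/100,1\}. \tag{7}
$$

*Step 2: (7) is impossible.* The function $H(x,y)=h_n(e^{(ix-y)/M_n})$ on the upper half-plane has period $\ell=2\pi M_n$. It is the Poisson integral of a periodic measure $\mu\ge0$. Put $a=1/100$ and $E=\{x:H(x,a)\le2a\}$. This set is closed, and it is non-empty for large $n$. For $x\in E$ and $t\ge a$, the form of the Poisson kernel gives
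$$
\mu([x-t,x+t])\le2\pi(t^2+a^2)\le4\pi t^2. \tag{8}
$$
By periodicity,
$$
\int_{E\cap[0,\ell]}H(x,1)\,dx=\int_0^\ell\int_E\frac{dx}{\pi(1+(x-s)^2)}\,\mu(ds)\le\int_0^\ell\min\Big\{1,\frac1{\operatorname{dist}(s,E)}\Big\}\mu(ds).
$$
Modulo $\ell$, the points within distance $a$ of $E$ are covered by at most $\ell/a$ intervals of radius $2a$ centered in $E$. By (8), they contribute at most $16\pi a\ell$.

Any other point lies in a component $I$ of the complement of $E$. It satisfies $t/2<\operatorname{dist}(s,E)\le t$ for some $t=2^ia<|I|$ with $i\geq1$. Applying (8) at both endpoints of $I$, the points belonging to a given $I$ and $t$ contribute at most $8\pi t^2\cdot2/t$. The sum over $t$ is at most $32\pi|I|$. Thus
$$
\frac1\ell\int_{E\cap[0,\ell]}H(x,1)\,dx\le16\pi a+32\pi\frac{|[0,\ell]\setminus E|}{\ell}.
$$
By (7), the left side has lower limit at least $1$, while the right side tends to $16\pi/100<1$. ∎

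**Lemma 3.** Let $X_n=\sum_ia_{n,i}\eta_{n,i}$, with square-summable coefficients and independent $\eta_{n,i}$ whose laws lie in $\mathcal F$. If $X_n$ converges in law to an extreme $F$, then $\sum_ia_{n,i}^2\to1$ and $\max_i|a_{n,i}|\to1$.

*Proof.* We have $\mathbb EX_n^4\le\max(K,3)(\mathbb EX_n^2)^2$. Tightness and the Paley–Zygmund inequality bound the variances. Uniform integrability then gives $\mathbb EX_n^2\to1$.

Order the coefficients by decreasing modulus. Since $\mathcal F$ is compact, any subsequence has a further one along which, for each $i$, $a_{n,i}\to a_i$ and $\eta_{n,i}$ converges in law to some $\eta_i$ with law in $\mathcal F$. If $m_n\to\infty$ slowly, the sum of the first $m_n$ terms converges to $\sum_ia_i\eta_i$ in law and in variance. The remaining coefficients are $O(m_n^{-1/2})$, so the remaining sum has a possibly degenerate Gaussian limit by Lyapunov's theorem. We obtain a representation (2) of $F$. Hence $|a_1|=1$. ∎

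*Proof of Theorem 1.* It suffices to prove the claim along a subsequence of any given subsequence. Put $C_n=W\Psi^{(n)}$, so that $W(L)\mathbf x_t=C_n(L)\mathbf e_t$ under $Q_n$. By Lemma 3, we may assume that
$$
\text{row $k$ of }C_n=s_kz^{M_{n,k}}\mathbf 1_{\pi(k)}^\top+o(1)\quad\text{in }\|\cdot\|_2. \tag{9}
$$
Here $s_k=\pm1$, $M_{n,k}\ge0$, and $\mathbf 1_m$ is the $m$th unit vector. The law of $s_ke_{t,\pi(k)}$ then tends to $F_k$. No two of the $F_k$ agree up to reflection, so $\pi$ is a permutation.

Let $M_n=\sum_kM_{n,k}$. Hölder's inequality gives $\int|\det C_n\mp z^{M_n}|^{2/d}\to0$ for a suitable sign. By (A3), $\det C_n$ is zero-free. Lemma 2 with $w_n=\pm1$ shows that $M_n=0$ eventually. Hence $C_n$ converges to a signed permutation matrix $\Pi$, and $W_0^{(n)}\to\Pi^\top W_0$.

By (A2), $\det W_0^{(n)}$ is the product of the positive diagonal entries of $W_0^{(n)}$. The invertible limit therefore has a positive diagonal, i.e., $s_kW_{0,k\pi(k)}>0$ for all $k$. A non-trivial cycle of $\pi$ would be a cycle in the graph of $B_0$. So $\pi$ is the identity and all $s_k=1$. Thus $\Psi^{(n)}=W^{-1}C_n\to W^{-1}$ and $F_k^{(n)}\to F_k$. Inverting the power series gives $W_\tau^{(n)}\to W_\tau$. ∎

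### A.4 Proof of Theorem 2

**Lemma 4.** Let $\eta=(\eta_i)$ be independent standardized variables with densities. Let $A_n$ and $A$ be matrices with $m$ rows and square-summable entries. If $A_n\to A$ in Frobenius norm and $A$ has rank $m$, then the law of $A_n\eta$ converges to that of $A\eta$ in total variation.

*Proof.* Choose $m$ columns forming an invertible submatrix $A'$ of $A$, and write $A_n\eta=A_n'\eta'+R_n$ with independent summands. The density of $A_n'\eta'$ converges in $L^1$ to that of $A'\eta'$, and $R_n$ converges in $L^2$. The claim follows from the continuity of translation in $L^1$. ∎

We also use the following *truncation step*. Let $\Psi'$ be regular, with real coefficients and zero-free determinant. Assume that $\Psi'(0)^{-1}$ has a positive diagonal and acyclic off-diagonal support. The Taylor polynomials of $(\Psi')^{-1}$ converge uniformly on the closed disc. So they are eventually admissible, and their inverses converge to $\Psi'$. They retain the initial coefficients and the zero entries of $(\Psi')^{-1}$.

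**Lemma 5.** Let $m\ge2$, let $G$ be a real $m\times(m-1)$ polynomial matrix, and let $B_0',\dots,B_q'$ be $m\times m$ matrices with $B_0'$ acyclic. Then $(z^{q+1}G,\,0)$ is a $\|\cdot\|_2$-limit of transfer functions $\Psi$ of models satisfying (A2), (A3) and $B_\tau=B_\tau'$ for $\tau\le q$.

*Proof.* Let $\Theta=[(I-\sum_\tau B'_\tau z^\tau)^{-1}]_{\le q}$, and write $\Theta=(\Theta',\theta)$ with last column $\theta$. For $\eta>0$ and real matrices $E_0,E_1$, put
$$
U(z)=\eta\,\Theta'(z)+z^{q+1}\{G(z)+E_0+zE_1\}.
$$
We claim that for almost all $(E_0,E_1)$, $U(z)$ has rank $m-1$ at every $z\in\mathbb C$. This is clear at $z=0$. Rank-deficient $m\times(m-1)$ matrices have codimension two over the base field. Hence, for a fixed real $z\ne0$, the bad pairs have real codimension two. For a fixed non-real $z$, they have real codimension four, since $E_0+zE_1$ ranges over all complex matrices. The union over $z$ is thus a semialgebraic set of codimension at least one. Fix a good pair, as small as we wish.

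The maximal minors of $U$ have no common zero. By Bézout's identity, every real polynomial equals $\det(U,\mathbf r)$ for some real polynomial column $\mathbf r$. The polynomial $\det(U,\theta)$ has constant term $\eta^{m-1}>0$. Let $\lambda$ be the Taylor polynomial of degree $q$ of its logarithm. A sufficiently long Taylor polynomial $\chi$ of $e^\lambda$ is zero-free and agrees with $\det(U,\theta)$ modulo $z^{q+1}$. We can thus choose $\mathbf r$ with $\det(U,\theta+z^{q+1}\mathbf r)=\chi$.

For $\eta'>0$, the matrix $\Psi'=(U,\eta'(\theta+z^{q+1}\mathbf r))$ has a zero-free determinant. It equals $\Theta\operatorname{diag}(\eta,\dots,\eta,\eta')$ modulo $z^{q+1}$. Choose $\eta,E_0,E_1$ small, then choose $\eta'$ small, and apply the truncation step. ∎

*Proof of Theorem 2.* Let $J$ be the index set of the generating laws $F'_m$, and let $\epsilon>0$. Each $F_k$ has a density by (2). By Lemma 4, for large $R$, replacing $\Psi$ by $[\Psi]_{\le R}$ changes the law of the sample by at most $\epsilon$ in total variation.

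Each $F_k$ is a total variation limit of laws of finite sums $\sum_ia_{ki}\eta_{ki}$, with $\eta_{ki}\sim F'_{m(k,i)}$ and $m(k,i)\in J$. To see this, truncate (2) using Lemma 4, and replace $Z$ using Prokhorov's theorem. Choose such sums with errors at most $\epsilon/\{d(T+R)\}$. With innovations $e_{t,m}\sim F_m'$, define
$$
\tilde e_{t,k}=\sum_ia_{ki}\,e_{t-N_{ki},\,m(k,i)},
$$
where the $N_{ki}$ are distinct nonnegative multiples of $T+R$. For $1-R\le t\le T$, no innovation appears twice. So these $\tilde e_{t,k}$ are independent and have the chosen laws. Hence
$$
[\Psi]_{\le R}(L)\tilde{\mathbf e}_t=:G(L)\mathbf e_{t,J} \tag{10}
$$
has a sample law within $2\epsilon$ of that under $P$, with a non-singular covariance matrix. Here $G$ is a $d\times|J|$ polynomial matrix. A common delay by $q+1$ steps does not change this law.

Part (a) now follows from Lemmas 5 and 4, after relabeling so that $l=d$.

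For (b), apply Lemma 5 with $m=d-1$ to the rows of $G$ other than $k$. This gives a model $W'(L)\mathbf x_{t,-k}=\mathbf e_{t,-k}$ for the other series. With $G_k$ the $k$th row of $G$, add the equation
$$
x_{t,k}=L^{q+1}G_k(L)\{W'(L)\mathbf x_{t,-k}\}_J+\eta\,e_{t,k}.
$$
The full model has finite order, is stable and acyclic, and has no edge leaving $k$. Its transfer function can be made arbitrarily close to that of the delayed process (10). Lemma 4 completes the proof. ∎

### A.5 Laws of large numbers without mixing

The class $\mathcal M(\mathcal F_K)$ satisfies no uniform law of large numbers. We show that the check on $D_1$ restores one.

**Lemma 6.** For every linear process $v_t$ with unit variance and every $\eta\in(0,1)$,
$$
\mathbb P\Big(\frac1T\sum_{t=1}^Tv_t^2<\eta\Big)\le C\Big(\sqrt\eta+\frac1{\eta T}\Big),
$$
where $C$ depends only on $K$.

*Proof.* Let $c=c_{s,k}$ be a coefficient of largest modulus.

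Suppose first that $c^2\le4\eta$. On the event in question, at least half of the $v_t^2$ are at most $2\eta$. By Markov's inequality, its probability is at most $2\,\mathbb P(v_0^2\le2\eta)$. The Berry–Esseen theorem bounds this by $C(\sqrt\eta+|c|)$.

Now let $c^2>4\eta$. The sum $\sum_t(v_t-ce_{t-s,k})e_{t-s,k}$ is an off-diagonal quadratic form in the innovations. Its squared coefficients sum to at most $T$, so its variance is at most $2T$. By Chebyshev's inequality, outside an event of probability $C/(\eta T)$,
$$
\Big|\frac1T\sum_tv_te_{t-s,k}\Big|\ge\frac{|c|}{\sqrt2}\quad\text{and}\quad\frac1T\sum_te_{t-s,k}^2\le2.
$$
The Cauchy–Schwarz inequality then gives $T^{-1}\sum_tv_t^2\ge c^2/4>\eta$. ∎

**Lemma 7.** Let $\mathcal W$ be a compact set of admissible polynomials of bounded degree. Let $Q_n\in\mathcal M(\mathcal F_K)$ and $T_n\to\infty$ satisfy
$$
\liminf_nQ_n\big(\min_{\mathcal W}D_1\le1/\log T_n\big)>0.
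$$
Then, along a subsequence and for every $m$, the law of $(\mathbf x_t,\dots,\mathbf x_{t-m+1})$ under $Q_n$ has a weak limit $\mu_m$. The empirical law of these blocks converges weakly to $\mu_m$ in probability.

*Proof.* Fix a finite filter $X_t=\sum_{s<m}\mathbf w_s^\top\mathbf x_{t-s}$. Let $\Lambda$ be the maximum of the squared spectral norm of $V(z)^{-1}$ over $V\in\mathcal W$ and $|z|=1$. On the event in the lemma,
$$
\frac1T\sum_{t=m}^TX_t^2\le\sum_{s,s'}\mathbf w_s^\top\hat\Gamma_{s'-s}\mathbf w_{s'}\le\Lambda\|\mathbf w\|^2+o(1),
$$
where $\hat\Gamma_{-h}=\hat\Gamma_h^\top$. The probability of this event is bounded below. Lemma 6 therefore gives $\limsup_n\operatorname{var}(X_t)\le\Lambda\|\mathbf w\|^2/\eta$, with $\eta>0$ not depending on the filter.

Along a subsequence, all autocovariances and all block laws thus converge. The limiting autocovariances define a bounded Toeplitz operator on $\ell^2$. So they are square summable and tend to zero with the lag.

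Let $\varphi$ be the characteristic function of a law in $\mathcal F_K$. For bounded $a$ and $b$, both $\varphi(a+b)-\varphi(a)\varphi(b)$ and $\varphi(a)\varphi(b)(e^{-ab}-1)$ equal $-ab+O(|ab|(|a|+|b|))$. Let $a_i$ and $b_i$ be the coefficients of $X_0$ and $-X_h$ with respect to the innovations. Comparing $\prod_i\varphi_i(a_i+b_i)$ with $\prod_i\varphi_i(a_i)\varphi_i(b_i)e^{-a_ib_i}$ factor by factor yields
$$
|\operatorname{cov}(e^{iX_0},e^{iX_h})|\le C\Big\{|\operatorname{cov}(X_0,X_h)|+\sum_i|a_ib_i|(|a_i|+|b_i|)\Big\}.
$$
Up to sign, $(b_i)$ is a shift of $(a_i)$. By the Cauchy–Schwarz inequality, the last sum adds up to $O(\sqrt N)$ over $|h|<N$. Consequently,
$$
\lim_{N\to\infty}\limsup_n\operatorname{var}\Big(\frac1N\sum_{t=1}^Ne^{iX_t}\Big)=0.
$$
Split the sample into blocks of length $N$ and use the triangle inequality in $L^2$. It follows that the empirical characteristic function at $\mathbf w$ converges in probability to that of $\mu_m$. As $\mathbf w$ is arbitrary, the claim follows. ∎

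### A.6 Proof of Theorem 3

*Existence of $f_k$.* If (4) had no solution, the functional $f\mapsto\mathbb E[ef'(e)]$ would be a linear combination of $\mathbb Ef(e)$, $\mathbb Ef'(e)$ and $\mathbb Ef''(e)$. The characteristic function of $F_k$ would then satisfy
$$
s\varphi'(s)=(c_0+ic_1s-c_2s^2)\varphi(s).
$$
This forces $c_0=0$ and a Gaussian $F_k$, contradicting irredundancy.

Now take any $Q_n\in\mathcal M(\mathcal F)$ and $T=T_n\to\infty$. Let $E_n$ be the event that (5) has a solution, and assume $\liminf Q_n(E_n)>0$. Statements about $\hat W$ are understood on $E_n$.

*Step 1: consistency.* Pass to the subsequence of Lemma 7. Then $D_2$ converges in probability, uniformly on $\mathcal W$, to a deterministic continuous function. By (5), this function has a zero. Every zero satisfies the hypothesis of Theorem 1, by Lemma 1. Hence there is exactly one zero $W$. We get $\hat W\to W$ in probability and $\|\Psi^{(n)}-W^{-1}\|_2\to0$. Since $\mathcal F$ is finite, $F_k^{(n)}=F_k$ eventually.

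Put $W^*=[W^{(n)}]_{\le q}$, $\Delta=\hat W-W^*$, and
$$
\mathbf v_t=W^*(L)\mathbf x_t-\mathbf e_t=-\sum_{\tau>q}W^{(n)}_\tau\mathbf x_{t-\tau},\qquad\delta^2=\mathbb E\|\mathbf v_t\|^2.
$$
Then $W^*\to W$, $\|\Delta\|=o_p(1)$ and $\delta=\|W^*\Psi^{(n)}-I\|_2\to0$. Also, $\mathbb E\|\mathbf v_t\|^4\le C\delta^4$ and $\mathbb E\|\mathbf x_t\|^4\le C$.

*Step 2: expansions.* Let $\psi_t$ be a fixed centered square-integrable function of $\mathbf e_t,\dots,\mathbf e_{t-q}$. Let $u_t$ be stationary and determined by the innovations before time $t-q$. Products $\psi_tu_t$ more than $q$ steps apart are uncorrelated, so
$$
\mathbb E(\operatorname{avg}\psi_tu_t)^2\le C\,\mathbb Eu_t^2/T. \tag{11}
$$
The entries of $S$ average the functions $f_j(a)$ and $af_k'(b)$. By (4), their first and second derivatives are centered when evaluated at the innovations. Their second and third derivatives are bounded by $C(1+|a|)$.

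Let $S^0$ be $S$ computed from the true innovations. Both $\mathbf v_t$ and $\mathbf v_{t-\tau}$ are determined before time $t-q$. A second-order Taylor expansion and (11) give
$$
S(W^*)=S^0+O_p(\delta T^{-1/2}+\delta^3). \tag{12}
$$

Next, let $\psi_t$ be one of the first derivatives. Split $x_{t-s,l}$ into the contribution of the innovations before time $t-q$ and the rest. By (11) and $q$-dependence,
$$
\operatorname{avg}\psi_tx_{t-s,l}=\mathbb E[\psi_tx_{t-s,l}]+O_p(T^{-1/2}).
$$
The derivative $f_k'(e_{t-\tau,k})$ has covariance one with $e_{t-\tau,k}$ and zero with all other innovations. The derivative $e_{t,j}f_k''(e_{t-\tau,k})$ is uncorrelated with every innovation. Since $\Delta$ enters these averages only through finitely many coefficients, a first-order expansion gives
$$
S(\hat W)=S(W^*)+[\Delta\Psi^{(n)}]_{\le q}+\|\Delta\|\,O_p(T^{-1/2}+\delta+\|\Delta\|). \tag{13}
$$
Moreover, $\Psi^{(n)}W^*=I$ modulo $z^{q+1}$, and therefore
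$$
\big[[\Delta\Psi^{(n)}]_{\le q}W^*\big]_{\le q}=\Delta. \tag{14}
$$

*Step 3: the omitted lags are small.* From (5), (12)–(14) and $S^0=O_p(T^{-1/2})$, we obtain $\|\Delta\|=O_p(T^{-2/5}+\delta^3)$. By (11),
$$
\operatorname{avg}\|\hat W(L)\mathbf x_t\|^2=d+\operatorname{avg}\|\mathbf v_t\|^2+O_p(T^{-1/2}+\|\Delta\|).
$$
So (5) implies $\operatorname{avg}\|\mathbf v_t\|^2=O_p(T^{-2/5}+\delta^3)$ on $E_n$. Apply Lemma 6 to the coordinate of $\mathbf v_t$ with the largest variance. As $\delta$ is deterministic and $Q_n(E_n)$ is bounded below, we get $\delta^2\le C(T^{-2/5}+\delta^3)$. Since $\delta\to0$,
$$
\delta=O(T^{-1/5}),\qquad\|\Delta\|=O_p(T^{-2/5}).
$$

*Step 4: normality.* Inserting these rates into (12)–(14) gives
$$
\tilde W-W^*=-[S^0W^*]_{\le q}+O_p(T^{-3/5}).
$$
The summands of $S^0$ are $q$-dependent martingale differences. For fixed $j$, those of the entries $S^0_{s,jl}$ are uncorrelated and have variances $\omega_{s,jl}$. Thus $\sqrt T\,[S^0W^*]_{\tau,jk}$ is asymptotically centered normal with variance $\sum_{s\le\tau}\sum_l\omega_{s,jl}W_{\tau-s,lk}^2$. This is the limit of $\hat\nu_{\tau,jk}^2$, and it is positive because $W_{0,kk}>0$. We conclude that, on $E_n$,
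$$
\sqrt T(\tilde W_{\tau,jk}-W^{(n)}_{\tau,jk})/\hat\nu_{\tau,jk}=Z_n+o_p(1),\quad\text{where unconditionally } Z_n\overset{\mathbb D}\to\mathcal N(0,1). \tag{15}
$$

If (a) failed, there would be a sequence $Q_n$ with error probabilities above $\alpha+\epsilon$ for some $\epsilon>0$. Then $Q_n(E_n)>\alpha$, so (15) holds along a subsequence. A false ancestor requires a false edge, and the union bound gives a contradiction.

In (b), the coefficients of $\Psi$ decay geometrically, uniformly over $\mathcal W$. Hence $\mathbb E\|\hat\Gamma_h-\Gamma_h(W)\|\le C(T^{-1/2}+h/T)$. At the true $W$, the residuals are the innovations, so both left sides in (5) are $O_p(T^{-1/2})$. Thus $Q_n(E_n)\to1$, and (15) holds along a subsequence of every subsequence. The statement on power follows because the $\sigma_j$ and $\hat\nu_{\tau,jk}$ are bounded on $\mathcal W$. ∎

### A.7 Proof of Theorem 4

**Lemma 8.** Let $H\subseteq\mathcal M(\mathcal F_K)$ and $\alpha>0$. There are tests whose size over $H$ is at most $\alpha$ for every $T$ and tends to zero, and whose power tends to one at every $P\in\mathcal M(\mathcal F_K)$ outside the weak closure of $H$.

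*Proof.* Let $\varrho(P,Q)=\sum_m2^{-m}d_{\rm BL}(P_m,Q_m)$, where $P_m$ is the law of a block of length $m$. Define $\varrho(\hat P,Q)$ using the empirical block laws, with an arbitrary convention for $m>T$. Let $\mathcal W_i$ be the compact set of admissible $W$ of degree at most $i$ with $\|W\|_2\le i$ and $|\det W|\ge1/i$ on the disc. Test number $i$ rejects if
$$
\min_{\mathcal W_i}D_1\le1/\log T\quad\text{and}\quad\inf_{Q\in H}\varrho(\hat P,Q)>1/i.
$$
Its size tends to zero. Otherwise, Lemma 7 would apply to a sequence $Q_n\in H$ with rejection probabilities bounded below, and it would give $\varrho(\hat P,Q_n)\to0$ in probability.

Choose $T_i$ such that this size is at most $\alpha2^{-i}$ for all $T\ge T_i$. Reject $H$ if some test $i$ with $T_i\le T$ rejects. The size is at most $\alpha$, and it tends to zero by dominated convergence.

Let $P$ lie outside the closure. For large $i$, its polynomial lies in $\mathcal W_i$ and its distance to $H$ exceeds $1/i$. By the ergodic theorem and $D_1(W)=O_p(T^{-1/2})$, test $i$ rejects with probability tending to one. ∎

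*Proof of Theorem 4.* Apply Lemma 8 to each of the countably many hypotheses $\{Q\in\mathcal M(\mathcal F):B_{\tau,jk}=0\}$, with levels summing to $\alpha$. Report the edges whose hypotheses are rejected. Part (a) follows from the union bound and dominated convergence.

By Theorem 1, a model with separated laws is not a weak limit of models lacking one of its edges. It has finitely many edges, which proves (b).

For (c), fix $W$. The law of the process depends continuously on $(F_1,\dots,F_d)$. So the set of tuples for which it avoids the finitely many relevant closures is open. It remains to show that separated tuples are dense.

Given $F\in\mathcal F_K$, mix it with a small amount of the uniform law on $\{-1,1\}$, so that the fourth moment is below $K$. Approximate the result, together with its first four moments, by a finitely supported law. Move the atoms slightly so that no non-zero difference of atoms occurs twice, and standardize. This law is indecomposable, since the support of a sum of two independent non-degenerate variables contains some non-zero difference twice. Using different numbers of atoms for the $d$ laws makes the tuple separated. ∎

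### A.8 Proof of Theorem 5

For $d=2$, the hypothesis $H_{1\to2}$ says that $W_{21}\equiv0$, or equivalently $\Psi_{21}\equiv0$. Under it, $\Psi_{22}=1/W_{22}$ is zero-free.

*Refutability.* Let $F$ be non-Gaussian and assume (6). By Lemma 8, it suffices to exclude that models $Q_n\in H_{1\to2}$ converge weakly to $P$. Since $F$ is extreme, (9) would hold for such a sequence. If $\pi(1)\ne\pi(2)$, the rest of the proof of Theorem 1 gives $\Psi^{(n)}\to\Psi$. Then $\Psi_{21}\equiv0$, a contradiction.

So $\pi(1)=\pi(2)$. The two residual series are independent in the limit, which forces $|M_{n,1}-M_{n,2}|\to\infty$. The entry of $\Psi^{(n)}=\Psi C_n$ in row $2$ and column $\pi(1)$ then has norm bounded away from zero. Hence $\pi(1)=2$. Along a subsequence, the zero-free functions $g_n=\Psi^{(n)}_{22}$ therefore satisfy
$$
g_n=z^{M_n}(u+z^{N_n}v)+\epsilon_n,\qquad\|\epsilon_n\|_2\to0,\quad M_n\ge0,\quad N_n\to\infty.
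$$
Up to order and signs, $u$ and $v$ are $\Psi_{21}$ and $\Psi_{22}$. They are regular rational functions, and neither vanishes identically. After passing to a subsequence, one of three cases occurs.

*Case 1: $N_n/M_n\to0$.* Put $w_n=u+z^{N_n}v$. The distribution of $|w_n|$ on the circle converges to that of $|u(\zeta)+\omega v(\zeta)|$, with $\zeta$ and $\omega$ independent and uniform on the circle. This law has no atom at zero. Lemma 2 with $r=1$ gives a contradiction.

*Case 2: $M_n\to\infty$ and $N_n/M_n$ is bounded away from zero.* Choose $\beta_n\to\infty$ with $\beta_n/M_n\to0$ and $e^{\beta_n}\|\epsilon_n\|_2\to0$. Then
$$
\|e^{\beta_n}g_n(e^{-\beta_n/M_n}z)-z^{M_n}u\|_2\to0.
$$
This contradicts Lemma 2 with $w_n=u$.

*Case 3: $M_n=M$ is constant.* Then $g_n\to z^Mu$ locally uniformly in the open disc. By Hurwitz's theorem, $M=0$ and $u$ has no zero there.

Suppose that $|v|>|u|$ somewhere on the circle. Then $|v|>|u|>0$ on a closed arc $J$. Choose $R>\max_J\log|v/u|$ and let $\Omega=\{s:0<\operatorname{Re}s<R,\ |\operatorname{Im}s|<2\pi\}$. With $dA$ denoting area, Fubini's theorem gives
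$$
\int_J\int_\Omega|\epsilon_n(\zeta e^{-s/N_n})|^2\,dA(s)\,d\zeta\le|\Omega|\,\|\epsilon_n\|_2^2.
$$
So there are $\zeta_n\in J$ for which the inner integral tends to zero. We may assume that $\zeta_n\to\zeta$ and $\zeta_n^{N_n}\to\omega$. For analytic functions, $L^2$ convergence implies locally uniform convergence. Hence
$$
g_n(\zeta_ne^{-s/N_n})\to u(\zeta)+\omega e^{-s}v(\zeta)\quad\text{locally uniformly on }\Omega.
$$
The limit is non-constant and has a zero in $\Omega$, contradicting Hurwitz's theorem.

Thus $|v|\le|u|$ on the circle. The rational function $v/u$ then has no pole in the closed disc, and the maximum principle gives $|v|\le|u|$ throughout. This contradicts (6).

*Irrefutability when (6) fails.* Label the columns $\{a,b\}=\{1,2\}$ such that $|\Psi_{2b}|\le|\Psi_{2a}|$ on the closed disc. As $\Psi$ is invertible there, $\Psi_{2a}$ is zero-free. Let $e_t\sim F$ be i.i.d., and choose signs such that $s_ke_t$ has law $F_k$. Take $c<1$ close to one. Then take $R$ so large that $c\,|[\Psi_{2b}]_{\le R}|<|[\Psi_{2a}]_{\le R}|$ on the closed disc. Define
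$$
\begin{pmatrix}h\\ g\end{pmatrix}=s_a[\Psi_{\cdot a}]_{\le R}+c\,s_bz^{T+R}[\Psi_{\cdot b}]_{\le R},\qquad\Psi'=\begin{pmatrix}\eta&h\\0&g\end{pmatrix}.
$$
The function $g$ is zero-free. Changing the signs of $h$, $g$ and $e_t$ if necessary, we have $g(0)>0$. Within the sample, the two blocks of $(h,g)^\top$ use disjoint innovations. By Lemma 4, the sample law under $\Psi'$ approaches that under $P$ in total variation, for $c$ close to one, $R$ large and $\eta>0$ small. The truncation step and Lemma 4 turn $\Psi'$ into approximating models in $H_{1\to2}$.

*Irrefutability for Gaussian $F$.* Construction (10) with one sequence gives polynomials $h$ and $g$ such that $(h(L)e_t,g(L)e_t)$ approximates the sample covariance matrix of $P$. After a small perturbation, $g$ has no zero on the circle. Choose a real Laurent polynomial $\lambda$ uniformly close to $h/g$ on the circle. With independent standard Gaussian sequences $e_t$ and $e_t'$, let
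$$
\tilde e_t=\rho\,\tilde e_{t-N}+\sqrt{1-\rho^2}\,e_t,\qquad x_{t,2}=g(L)\tilde e_t,\qquad x_{t,1}=L^N\lambda(L)x_{t,2}+\eta\,e'_t.
$$
For large $N$, $z^N\lambda$ is a polynomial. Any $N$ consecutive values of $\tilde e_t$ are i.i.d. standard Gaussian, and $\mathbb E(\tilde e_t-\tilde e_{t-N})^2=2(1-\rho)$. So, for large $N$ and as $\rho\uparrow1$ and $\eta\downarrow0$, the covariance matrix of the sample tends to that of $((\lambda g)(L)e_t,\,g(L)e_t)$. For Gaussian vectors, convergence to a non-singular covariance matrix implies convergence in total variation.

Finally, $x_{t,2}$ has a positive rational spectral density. It is therefore a zero-free filter of Gaussian innovations that are independent of $e'$. The resulting transfer function is upper triangular with a zero-free determinant. The truncation step again yields approximating models in $H_{1\to2}$. ∎
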